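# Sliding Networks as Volterra Equations: A Short Proof of the Joint Width–Depth Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

A residual network can grow in residual width $N_\flat$, hidden width $N_\sharp$, and depth $L$. Zhou and Bordelon (2026) used a path integral to derive the limit of its training dynamics under SGD, Muon, and Adam when $N_\flat/(N_\sharp L)\to\alpha$. We give a short, rigorous proof of this limit for Lipschitz activations. It covers every finite $\alpha$ and, for SGD and Adam, hidden widths as small as one. Each pass through the network is a fixed-point equation driven by one triangular operator. A dyadic estimate shows that this operator converges, and the contraction principle carries convergence through training. The self-consistent equations and residual Gaussianity are then read off from the limit.

## 1 Introduction

### 1.1 Motivation and prior work

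Large-size limits allow the training of differently shaped networks to be compared. At fixed depth, feature-learning limits are described by tensor programs (Yang and Hu, 2021; Yang and Littwin, 2023) or dynamical mean-field theory (Bordelon and Pehlevan, 2022). The rigorous arguments follow the computation one matrix product at a time, so they do not directly allow depth to grow with width.

For a residual network with $K=N_\sharp L$ hidden units, joint growth is governed by $\alpha=\lim N_\flat/K$. At $\alpha=0$ the initial blocks average out and the limit is an ODE. This was proved for gradient descent by Chizat (2025) and Chaintron et al. (2026a), and with a simpler description by Chaintron et al. (2026b). At $\alpha>0$ the initial blocks leave a diffusion, with which training becomes correlated. Zhang and Hayou (2026) control a diffusive regime for linear networks with one matrix per block.

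Zhou and Bordelon (2026, Theoretical Result 1) state the limit for all finite $\alpha$ and three optimizers. They evaluate a generating functional at a saddle point for fixed depth, and then let depth grow. Muon and Adam require further history calculations, and Gaussianity is treated by a rotation argument. Uniform control of the remainders and concentration of the Gram matrices are assumed. We know of no other derivation that covers $\alpha>0$.

### 1.2 Our perspective and main findings

We treat all layers at once. Stack the up-projections into a matrix $U$ and the transposed down-projections into a matrix $V$. The $K$ preactivations then solve one Volterra equation,
$$h^\sharp=Uh^\flat(0)+\beta_0\,\mathcal T(UV^*)\,\phi(h^\sharp),$$
where $\mathcal T$ keeps the entries leading from an earlier layer to a later one. The backward pass uses the adjoint of the same operator. Convergence follows from three facts.

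1. The initial $U$ and $V$ converge to explicit operators (Lemma 2). This statement does not involve training.
2. The operator $\mathcal T(UV^*)$ is close in norm to a truncation with a bounded number of blocks (Lemma 3).
3. The equation is a contraction in a weighted norm (Lemma 4).

No saddle point, intermediate fixed-depth limit, or higher-moment bound on trained features is needed. One induction serves all three optimizers. The only input from random matrix theory is the standard bound on the norm of a Gaussian matrix.

Several ingredients are borrowed. Representing a limiting weight matrix by a Gaussian isometry, the adjoint of another, and a learned kernel is due to Altrock and Dereich (2026) at fixed depth. Chaintron et al. (2026b) give the case $\alpha=0$, and both papers relate the adjoints to responses. Revealing a Gaussian matrix along predictable directions goes back to Bolthausen (2014); see Lu (2021) and Reeves (2025) for explicit forms. A basis independent of training was used for deep linear networks by Chizat et al. (2024).

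Triangular truncation and its dyadic decomposition are classical (Gohberg and Krein, 1970; Kwapień and Pełczyński, 1970), as is convergence in varying Hilbert spaces (Kuwae and Shioya, 2003). Our block truncation is the *sliding* operation of Zhou and Bordelon. Chaintron et al. (2026b) also group layers, and Zhang and Hayou use a width-uniform operator-norm estimate. Our contribution is the reduction to one convergent triangular operator, together with a coupling along a fixed polynomial basis that avoids conditioning on the training history.

## 2 Joint scaling and limiting dynamics

The network is
$$
\begin{aligned}
h^{0\flat}&=\frac{W^0\mathbf x}{\sqrt{D_{\rm i}}},&
h^{\ell\sharp}&=\frac{W^{\ell\uparrow}h^{\ell\flat}}{\sqrt{N_\flat}},\\
h^{(\ell+1)\flat}&=h^{\ell\flat}+\frac{\beta_0\sqrt{N_\flat}}{K}W^{\ell\downarrow}\phi(h^{\ell\sharp}),&
f&=\frac{W^Lh^{L\flat}}{\gamma_0N_\flat},
\end{aligned}\tag{1}
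$$
with $0\le\ell<L$ and independent standard Gaussian initial weights. Its rescaled Jacobians are $g_q^{\ell\flat}=\gamma_0N_\flat\,\partial f_q/\partial h^{\ell\flat}$ and $g_q^{\ell\sharp}=(\gamma_0K/\beta_0)\,\partial f_q/\partial h^{\ell\sharp}$.

We fix $\beta_0,\gamma_0>0$, the input and output dimensions, finitely many inputs, the batches $\mathcal B_t$, and the number of steps. We write $z=(\mathbf x,t)$ and $\Delta_q=-\partial\mathcal L/\partial f_q$ for the per-example loss $\mathcal L$. All weights are trained with the scalings in Table 1. As in the source, Muon is modeled by the map $\operatorname{clip}$, which replaces each singular value $s$ by $\min(s,1)$.

| Quantity | $W^0,\ W^L$ | $W^{\ell\uparrow},\ W^{\ell\downarrow}$ |
|---|---|---|
| SGD rate | $N_\flat$ | $K$ |
| Muon rate; threshold | $\sqrt{N_\flat}$; $1/\sqrt{N_\flat}$ | $\sqrt{N_\sharp}$; $\sqrt{N_\sharp}/K$ |
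| Adam rate; stabilizer | $1$; $1/N_\flat$ | $1/\sqrt{N_\flat}$; $1/(K\sqrt{N_\flat})$ |

*Table 1: The scalings of Zhou and Bordelon for the weights in (1), up to fixed positive constants.*

**Regularity.** The source's statement lists no regularity conditions. We take the loss to be $C^1$ and $\phi$ to be Lipschitz and $C^1$. Some growth restriction is necessary: for $\phi(s)=s^2$, the initial variance obeys $C'=3\beta_0^2\alpha C^2$ and can explode before depth one. We also allow finitely many kinks, as in ReLU, provided the limiting preactivations avoid them almost surely. This is the condition under which $\phi'(h^\sharp)$ in the limiting equations is defined.

**Limiting equations.** Residual variables live on one probability space and hidden variables at depth $\tau\in[0,1]$ on another. A *kernel* is a square-integrable function on the product. It acts by averaging over its residual argument, and its adjoint averages over the other argument. The rescaled descent directions are
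$$
\begin{aligned}
R_t^\uparrow(\tau)&=\mathbb E_{\mathcal B_t}\sum_q\Delta_q\,g_q^\sharp(\tau)\otimes h^\flat(\tau),&
R_t^{\rm in}&=\mathbb E_{\mathcal B_t}\sum_q\Delta_q\,\mathbf x\otimes g_q^\flat(0),\\
R_t^\downarrow(\tau)&=\mathbb E_{\mathcal B_t}\sum_q\Delta_q\,\phi(h^\sharp(\tau))\otimes g_q^\flat(\tau),&
R_t^{\rm out}&=\mathbb E_{\mathcal B_t}\,\Delta\otimes h^\flat(1),
\end{aligned}\tag{2}
$$
where $\mathbb E_{\mathcal B_t}$ is the batch average. In each of the four groups, with its own constants $\rho,c>0$, the accumulated update is
$$
X_t=\rho\sum_{s<t}
\begin{cases}
R_s&\text{(SGD)},\\
\operatorname{clip}(\bar R_s/c)&\text{(Muon)},\\
\widehat M_s/(\widehat S_s^{1/2}+c)&\text{(Adam)}.
\end{cases}\tag{3}
$$
Here $\bar R$ is the momentum average of $R$, and $\operatorname{clip}$ acts at each depth separately. The quantities $\widehat M,\widehat S$ are the bias-corrected moving averages of $R$ and its pointwise square.

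Omitting $\tau$ and the current $z$, the self-consistent system is
$$
\begin{aligned}
dh^\flat&=du+\beta_0\Big[\sum_{p,z'}A_p^\sharp(z')\,g_p^\flat(z')+(X_t^\downarrow)^*\phi(h^\sharp)\Big]d\tau,\\
h^\sharp&=u^\sharp+\beta_0\alpha\sum_{p,z'}A_p^\flat(z')\,g_p^\sharp(z')+X_t^\uparrow h^\flat,\\
-dg_q^\flat&=dr_q+\beta_0\Big[\sum_{z'}B_q^\sharp(z')\,h^\flat(z')+(X_t^\uparrow)^*g_q^\sharp\Big]d\tau,\\
g_q^\sharp&=\phi'(h^\sharp)\Big[r_q^\sharp+\beta_0\alpha\sum_{z'}B_q^\flat(z')\,\phi(h^\sharp(z'))+X_t^\downarrow g_q^\flat\Big].
\end{aligned}\tag{4}
$$
The four source families are independent and centered Gaussian. The processes $u,r$ have independent increments, and
$$
\begin{aligned}
\mathbb E[u^\sharp u^\sharp(z')]&=\mathbb E[h^\flat h^\flat(z')],&
\mathbb E[du\,du(z')]&=\beta_0^2\alpha\,\mathbb E[\phi(h^\sharp)\phi(h^\sharp(z'))]\,d\tau,\\
\mathbb E[r_q^\sharp r_p^\sharp(z')]&=\mathbb E[g_q^\flat g_p^\flat(z')],&
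\mathbb E[dr_q\,dr_p(z')]&=\beta_0^2\alpha\,\mathbb E[g_q^\sharp g_p^\sharp(z')]\,d\tau.
\end{aligned}\tag{5}
$$
The responses are derivatives of means under a shift of a source at the same depth, with all deterministic coefficients frozen:
$$
A_p^\sharp=\frac{\delta\,\mathbb E\phi(h^\sharp)}{\delta r_p^\sharp(z')},\quad
A_p^\flat=\frac{\delta\,\mathbb Eh^\flat}{\delta\,dr_p(z')},\quad
B_q^\sharp=\frac{\delta\,\mathbb Eg_q^\sharp}{\delta u^\sharp(z')},\quad
B_q^\flat=\frac{\delta\,\mathbb Eg_q^\flat}{\delta\,du(z')}.\tag{6}
$$
With further independent standard Gaussians $w=(w^{\rm in},w^{\rm out})$, the boundary conditions and output are
$$
h^\flat(0)=\frac{\mathbf x\cdot(w^{\rm in}+X_t^{\rm in})}{\sqrt{D_{\rm i}}},\qquad
g_q^\flat(1)=(w^{\rm out}+X_t^{\rm out})_q,\qquad
f_q=\frac{\mathbb E[g_q^\flat(1)h^\flat(1)]}{\gamma_0}.\tag{7}
$$

For SGD, for example,
$$X_t^\uparrow h^\flat=\rho\sum_{s<t}\mathbb E_{\mathcal B_s}\sum_p\Delta_p\,g_p^\sharp(z')\,\mathbb E[h^\flat h^\flat(z')],\qquad z'=(\mathbf x',s).$$
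Expanding every learning term in this way gives the continuous-depth system in Appendix B of the source. The other two lines of (3) give its Muon and Adam variants.

**Theoretical Result 1 (Joint limit; stated by Zhou and Bordelon, 2026).** *Let $N_\flat,L\to\infty$ with $N_\flat/K\to\alpha\in[0,\infty)$. For Muon, suppose also that $N_\sharp\to\infty$.*

1. *Consider the empirical law, over residual coordinates, of $(h^\flat,g_q^\flat)$ at finitely many depths, and the empirical law, over all hidden units, of $(\ell/L,h^\sharp,g_q^\sharp)$. Take both jointly in all $z$ and $q$. They converge in probability, in quadratic Wasserstein distance, to deterministic laws that depend on the sizes only through $\alpha$. In particular, $f$ has a deterministic limit.*
2. *The limiting variables satisfy (2)–(7), with the hidden equations holding at almost every depth.*
3. *For SGD and Muon, the limiting residual variables are jointly Gaussian over depths, inputs, output components, and steps.*
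4. *For Adam they need not be Gaussian, and the three limits differ in general.*

Appendix A rewrites the finite network in operator form. Appendix B proves part 1, and Appendix C proves parts 2–4. The condition $N_\sharp\to\infty$ enters only in Lemma 5, where Muon needs a law of large numbers within one layer.

## 3 Conclusion

Growing depth enters the proof through triangular truncation alone. Once that operation is controlled in norm, the joint limit needs only a law of large numbers and a contraction argument.

The proof extends to vector-valued channels with bounded continuous Jacobian (Appendix C.5). Zhou and Bordelon also write formal equations for softmax attention, whose Jacobian is unbounded. Our argument covers such heads only if their inputs are smoothly saturated. We prove no rates, so their separate finite-size estimates are not addressed.

## Statement on AI assistance

This manuscript, including its proofs, was produced by an AI assistant.

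## References

F. Altrock and S. Dereich. Maximal-update limits of neural networks: Operator representations, sample path regularity and uniform coupling bounds. arXiv:2612.28452, 2026.

E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 325, 2014.

B. Bordelon and C. Pehlevan. Self-consistent dynamical field theory of kernel evolution in wide neural networks. *NeurIPS*, 2022.

L.-P. Chaintron, L. Chizat, and J. Maass. ResNets of all shapes and sizes: Convergence of training dynamics in the large-scale limit. arXiv:2603.18168, 2026a.

L.-P. Chaintron, L. Chizat, and J. Maass. Infinite ResNets are Gaussian Mean ODEs. arXiv:2610.41514, 2026b.

L. Chizat. The hidden width of deep ResNets: Tight error bounds and phase diagram. arXiv:2509.10167, 2025.

L. Chizat, M. Colombo, X. Fernández-Real, and A. Figalli. Infinite-width limit of deep linear neural networks. *Comm. Pure Appl. Math.*, 77, 2024.

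K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

I. C. Gohberg and M. G. Krein. *Theory and Applications of Volterra Operators in Hilbert Space*. AMS, 1970.

K. Kuwae and T. Shioya. Convergence of spectral structures: A functional analytic theory and its applications to spectral geometry. *Comm. Anal. Geom.*, 11, 2003.

S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.*, 34, 1970.

Y. M. Lu. Householder Dice: A matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles. arXiv:2101.07464, 2021.

G. Reeves. Dimension-free bounds for generalized first-order methods via Gaussian coupling. arXiv:2508.10782, 2025.

G. Yang and E. J. Hu. Tensor Programs IV: Feature learning in infinite-width neural networks. *ICML*, 2021.

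G. Yang and E. Littwin. Tensor Programs IVb: Adaptive optimization in the infinite-width limit. arXiv:2308.01814, 2023.

R. Zhang and S. Hayou. Width and depth limits commute during training in linear residual networks. arXiv:2610.30729, 2026.

D. Zhou and B. Bordelon. Sliding Networks: A family of residual structures preserving feature learning and feature diversity. arXiv:2610.33840, 2026.

## A Finite-network and optimizer conventions

### A.1 Two operators carry all layers

Write $N=N_\flat$. Give the $N$ residual coordinates and the $K$ hidden units their uniform probability measures, and call the $L^2$ spaces $\mathcal H^\flat$ and $\mathcal H^\sharp$. A kernel acts by $(\kappa x)_a=N^{-1}\sum_i\kappa_{ai}x_i$. Its $L^2$ norm is its Hilbert–Schmidt norm and bounds its operator norm.

Stack the matrices $W^{\ell\uparrow}/\sqrt N$ into $U$ and the matrices $(W^{\ell\downarrow})^{\mathsf T}/\sqrt N$ into $V$. Both map $\mathcal H^\flat$ to $\mathcal H^\sharp$, and their adjoints are $N/K$ times their transposes.

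By the chain rule, the negative loss gradients for $W^{\ell\uparrow}$ and $(W^{\ell\downarrow})^{\mathsf T}$ are $\beta_0/(\gamma_0K\sqrt N)$ times $R^\uparrow$ and $R^\downarrow$. In this finite version of (2), layer $\ell$ is paired with $h^{\ell\flat}$ and $g_q^{(\ell+1)\flat}$. The negative gradients for $(W^0)^{\mathsf T}$ and $W^L$ are fixed multiples of $R^{\rm in}/N$ and $R^{\rm out}/N$.

Changing the stacked weights by $\kappa/\sqrt N$ adds the kernel $\kappa$ to $U$ or $V$. A $d\times N$ array, viewed as a kernel between probability spaces, has its singular values divided by $\sqrt{dN}$. All size factors in Table 1 therefore cancel, and
$$U_t=U_0+X_t^\uparrow,\qquad V_t=V_0+X_t^\downarrow,$$
with $X_t$ given exactly by (3). Equation (7) also holds exactly, with $w$ the initial endpoint weights and $\mathbb E$ the coordinate average.

### A.2 Each pass is one fixed-point equation

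A unit $a$ in layer $\ell$ has depth $\tau_a=\ell/L$. Let $P_I$ multiply by $\mathbf 1\{\tau_a\in I\}$, and let $h^\flat(\tau),g_q^\flat(\tau)$ be the fields at layer $\lceil L\tau\rceil$. Summing the forward and backward recursions gives
$$
h^\flat(\tau)=h^\flat(0)+\beta_0V^*P_{[0,\tau)}\phi(h^\sharp),\qquad
g_q^\flat(\tau)=g_q^\flat(1)+\beta_0U^*P_{[\tau,1)}g_q^\sharp.\tag{8}
$$
For $a$ in layer $\ell$ we have $h_a^\sharp=(Uh^{\ell\flat})_a$. Also $g_q^\sharp=\phi'(h^\sharp)\tilde g_q$, where $\tilde g_{q,a}=(Vg_q^{(\ell+1)\flat})_a$. Let $\mathcal T$ keep the entries $(a,b)$ with $\tau_b<\tau_a$, and put $T=\mathcal T(UV^*)$. Substituting (8) yields
$$
h^\sharp=Uh^\flat(0)+\beta_0T\phi(h^\sharp),\qquad
\tilde g_q=Vg_q^\flat(1)+\beta_0T^*\big(\phi'(h^\sharp)\tilde g_q\big).\tag{9}
$$

Let $\mathcal D_m$ partition $[0,1)$ into $2^m$ equal half-open intervals. Gluing the layers in each interval into one wide block replaces $\mathcal T$ by
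$$\mathcal T_m(Q)=\sum_{I\in\mathcal D_m}P_IQP_{[0,\inf I)}.\tag{10}$$
The difference $(\mathcal T-\mathcal T_m)(Q)$ is block diagonal, with blocks $\mathcal T(P_IQP_I)$. It vanishes once $2^m\ge L$.

## B Convergence of the training dynamics

### B.1 Convergent vectors and operators

The limiting residual space carries independent standard Gaussians $w$ and $(\xi_j^U,\xi_j^V)_{j\ge1}$. The limiting hidden space carries a uniform $\tau\in[0,1]$ and independent standard Gaussians $(\zeta_j^U,\zeta_j^V)_{j\ge1}$. Their $L^2$ spaces are $\mathcal H_\infty^\flat$ and $\mathcal H_\infty^\sharp$, and kernels live on the product.

Index the networks by $n$. In network $n$, attach an independent copy of the relevant Gaussians to each residual coordinate and each hidden unit. The copies of $w$ are the initial endpoint weights, and unit $a$ uses its deterministic depth $\tau_a$.

A *test function* is a continuous function of finitely many coordinates with polynomial growth. Evaluating it on the copies gives a random vector or kernel $p_n$. Then $\|p_n\|\to\|p\|$ in probability, because the mean of $\|p_n\|^2$ is a Riemann sum in $\tau$ and its variance is $O(1/N+1/K)$.

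For any random sequence $x=(x_n)$, define
$$[\![x]\!]=\inf\{c:\ \mathbb P(\|x_n\|>c)\to0\}.$$
We say that $x$ *converges* if it lies in the closure of the sampled test functions for this seminorm. Since $[\![p]\!]=\|p\|$, the assignment $(p_n)\mapsto p$ extends to a linear map $x\mapsto x_\infty$ with $[\![x]\!]=\|x_\infty\|$. Inner products of convergent sequences converge in probability. Convergence is preserved by $[\![\cdot]\!]$-limits, by tensor products, and by linear combinations whose coefficients tend to constants in probability.

Define $[\![\cdot]\!]_{\rm op}$ in the same way from the operator norm. An operator sequence $Q$ *converges* if $[\![Q]\!]_{\rm op}<\infty$ and both $Q$ and $Q^*$ preserve convergence. Then $Q_\infty x_\infty=(Qx)_\infty$ defines an operator with $\|Q_\infty\|\le[\![Q]\!]_{\rm op}$. Sums, products, adjoints, and $[\![\cdot]\!]_{\rm op}$-limits of convergent operators converge. A convergent kernel is a convergent operator, since polynomial kernels are dense and are finite sums of tensor products. In all these operations, the limit is given by the same formula in the limiting spaces.

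**Lemma 1 (Pointwise maps).** *Let $x$ be a finite tuple of convergent sequences on one space. Let $\Psi$ be a Borel function with $|\Psi(v)|\le C(1+|v|)$ that is almost surely continuous at $x_\infty$. Then $\Psi(x)$ converges to $\Psi(x_\infty)$.*

*Proof.* A Lipschitz $\Psi$ preserves test functions and is continuous for $[\![\cdot]\!]$, so the claim holds for it. In general, for $k\ge C$ put
$$\Psi_k^-(v)=\inf_{v'}\{\Psi(v')+k|v-v'|\},\qquad \Psi_k^+(v)=\sup_{v'}\{\Psi(v')-k|v-v'|\}.$$
These Lipschitz functions enclose $\Psi$, obey the same growth bound, and tend to $\Psi$ at its continuity points. By dominated convergence,
$$[\![\Psi(x)-\Psi_k^-(x)]\!]\le\|(\Psi_k^+-\Psi_k^-)(x_\infty)\|\to0.\qquad\square$$

Thus empirical averages of Lipschitz functions converge, as do second moments. This is convergence of the empirical law in quadratic Wasserstein distance. Lemma 1 also shows that $P_I$ converges for every interval $I$. Hence every convergent hidden vector or kernel $y$ satisfies
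$$\omega_m(y):=\max_{I\in\mathcal D_m}[\![P_Iy]\!]=\max_{I\in\mathcal D_m}\|P_Iy_\infty\|\longrightarrow0\qquad(m\to\infty).\tag{11}$$

### B.2 The initial Gaussian matrices converge

Products of Hermite polynomials, with Legendre polynomials in $\tau$, give orthonormal bases $(e_j^\flat)$ and $(e_j^\sharp)$ of the limiting spaces. Order them so that the $j$th elements involve $\xi_k,\zeta_k$ only for $k<j$. This is possible because infinitely many basis elements involve only $w$ or only $\tau$. For $Q\in\{U,V\}$, define isometries
$$
\iota_Q:\mathcal H_\infty^\flat\to\mathcal H_\infty^\sharp,\quad e_j^\flat\mapsto\zeta_j^Q,\qquad\qquad
\jmath_Q:\mathcal H_\infty^\sharp\to\mathcal H_\infty^\flat,\quad e_j^\sharp\mapsto\xi_j^Q.
$$

In network $n$, apply Gram–Schmidt to the sampled bases to obtain $\hat e_j^\flat,\hat e_j^\sharp$ for $j\le J=\min(N,K)$. If a vector lies in the span of its predecessors, substitute the first coordinate vector that does not. Gram matrices of fixed size tend to the identity, so each $\hat e_j$ converges to $e_j$. Finite combinations of the $\hat e_j$ are therefore dense among convergent sequences.

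We use the following bound (Davidson and Szarek, 2001, Theorem II.13). If $G$ is a $d\times d'$ matrix of independent standard Gaussians, its largest singular value satisfies
$$\mathbb P\big(\|G\|>\sqrt d+\sqrt{d'}+s\big)\le e^{-s^2/2},\qquad s>0.\tag{12}$$
In orthonormal bases of $\mathcal H^\flat$ and $\mathcal H^\sharp$, both $U_0$ and $V_0$ are $K^{-1/2}$ times such a matrix. Their seminorms $[\![\cdot]\!]_{\rm op}$ are thus at most $1+\sqrt\alpha$.

**Lemma 2 (Initialization).** *The initial weights can be realized so that $U_0$ and $V_0$ converge, with limits $\iota_U+\sqrt\alpha\,\jmath_U^*$ and $\iota_V+\sqrt\alpha\,\jmath_V^*$.*

*Proof.* We construct the two matrices simultaneously and omit their labels. Let $\tilde Q$ be an independent matrix with the law of $U_0$, drawn separately for each label. Let $\Pi_j$ project onto the orthogonal complement of $\hat e_1,\dots,\hat e_j$ in either space. Set
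$$
Q^{(j)}=\sum_{k\le j}\Big[(\Pi_{k-1}\zeta_k)\otimes\hat e_k^\flat+\sqrt{N/K}\;\hat e_k^\sharp\otimes(\Pi_k\xi_k)\Big]+\Pi_j\tilde Q\Pi_j.\tag{13}
$$
Condition on $w$ and on all $\xi_k,\zeta_k$ with $k<j$, for both labels. This fixes $\hat e_1,\dots,\hat e_j$ in both spaces. The last term of $Q^{(j-1)}$ splits as
$$
\Pi_{j-1}\tilde Q\Pi_{j-1}=(\Pi_{j-1}\tilde Q\hat e_j^\flat)\otimes\hat e_j^\flat+\hat e_j^\sharp\otimes(\Pi_j\tilde Q^*\hat e_j^\sharp)+\Pi_j\tilde Q\Pi_j.
$$
The three terms are mutually orthogonal components of an isotropic Gaussian matrix, so they are independent. Moreover, $\tilde Q\hat e_j^\flat$ has the law of $\zeta_j$, and $\tilde Q^*\hat e_j^\sharp$ has the law of $\sqrt{N/K}\,\xi_j$. Passing from $j-1$ to $j$ therefore preserves the joint law of the two matrices and $w$. Since $Q^{(0)}=\tilde Q$, we may initialize with $Q=Q^{(J)}$.

For fixed $k$, (13) gives
$$
\begin{aligned}
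Q\hat e_k^\flat&=\Pi_{k-1}\zeta_k+\sqrt{N/K}\sum_{j<k}\langle\xi_j,\hat e_k^\flat\rangle\,\hat e_j^\sharp,\\
Q^*\hat e_k^\sharp&=\sum_{j\le k}\langle\zeta_j,\hat e_k^\sharp\rangle\,\hat e_j^\flat+\sqrt{N/K}\;\Pi_k\xi_k.
\end{aligned}
$$
Every term converges. In the limiting spaces, $\xi_j$ and $\zeta_j$ are orthogonal to $e_1,\dots,e_j$. The projections thus disappear in the limit, and the sums may be extended to all $j$. The two limits are $(\iota+\sqrt\alpha\,\jmath^*)e_k^\flat$ and $(\iota^*+\sqrt\alpha\,\jmath)e_k^\sharp$. Density and the norm bound complete the proof. $\square$

### B.3 Gluing layers costs little in operator norm

**Lemma 3 (Truncation).** *Let $U=U_0+X^\uparrow$ and $V=V_0+X^\downarrow$, where the two kernels converge. Then $[\![(\mathcal T-\mathcal T_m)(UV^*)]\!]_{\rm op}\to0$ as $m\to\infty$. In particular, $T$ converges to $\lim_m\mathcal T_m(U_\infty V_\infty^*)$.*

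*Proof.* Write $UV^*=U_0V_0^*+X^\uparrow V^*+U_0(X^\downarrow)^*$. Deleting entries cannot increase the Hilbert–Schmidt norm. Applying this in each diagonal block, the last two terms contribute at most
$$\omega_m(X^\uparrow)\,[\![V]\!]_{\rm op}+[\![U_0]\!]_{\rm op}\,\omega_m(X^\downarrow),$$
which tends to zero by (11).

For the first term, let $I^-$ and $I^+$ be the left and right halves of $I$. The operator $(\mathcal T_{k+1}-\mathcal T_k)(U_0V_0^*)$ is block diagonal, with blocks $P_{I^+}U_0V_0^*P_{I^-}$ for $I\in\mathcal D_k$. Only levels with $2^k<L$ contribute. At these levels each half contains at most $N_\sharp\lceil2^{-k-1}L\rceil\le2^{-k}K$ units.

Condition on $V_0$ and restrict $P_{I^+}U_0$ to the range of $V_0^*P_{I^-}$. In orthonormal bases, the restriction is $K^{-1/2}$ times a standard Gaussian matrix with at most $2^{-k}K$ rows and columns. By (12) with $s=2^{-k/4}\sqrt K$, its norm exceeds $3\cdot2^{-k/4}$ with probability at most $e^{-\sqrt K/2}$. There are fewer than $2K$ intervals in all, so a union bound gives
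$$[\![(\mathcal T-\mathcal T_m)(U_0V_0^*)]\!]_{\rm op}\le3(1+\sqrt\alpha)\sum_{k\ge m}2^{-k/4}.$$
Finally, each $\mathcal T_m(UV^*)$ is a finite sum of products of convergent operators. $\square$

### B.4 Fixed points converge

**Lemma 4 (Volterra equations).** *Let $T$ be as in Lemma 3 and let $y_0$ converge. Suppose that $F$ acts coordinatewise, is $\Lambda$-Lipschitz in each coordinate for a constant $\Lambda$, and preserves convergence. Then the solution of $y=y_0+TF(y)$ converges, and it is the $[\![\cdot]\!]$-limit of the Picard iterates started at zero. The same holds with $T^*$ in place of $T$.*

*Proof.* Put $T_m=\mathcal T_m(UV^*)$ and fix $m$ with $\Lambda[\![T-T_m]\!]_{\rm op}<1/4$. List $\mathcal D_m$ in increasing order as $I_1,I_2,\dots$, and let $\Theta=\sum_k\theta^kP_{I_k}$ with $0<\theta<1$. This operator commutes with $T-T_m$, while
$$\|\Theta T_m\Theta^{-1}\|=\Big\|\sum_{d\ge1}\theta^d\sum_kP_{I_{k+d}}UV^*P_{I_k}\Big\|\le\frac{\theta}{1-\theta}\|UV^*\|.$$
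For a small fixed $\theta$, the map $y\mapsto y_0+TF(y)$ is therefore a $\tfrac12$-contraction in the norm $\|\Theta\,\cdot\|$, with probability tending to one. Its iterates $y^{(k)}$ are convergent sequences and satisfy
$$[\![\Theta(y-y^{(k)})]\!]\le2^{1-k}[\![\Theta y^{(1)}]\!].$$
This proves the claim, since $\|\Theta^{-1}\|\le\theta^{-2^m}$ for all $n$. For $T^*$, exchange $\Theta$ and $\Theta^{-1}$. $\square$

### B.5 Spectral clipping preserves convergence

**Lemma 5 (Muon).** *If $N_\sharp\to\infty$ and a kernel $\kappa$ converges, then its layerwise clipping converges to $\operatorname{clip}(\kappa_\infty(\tau))$. Clipping also preserves convergence of endpoint kernels.*

*Proof.* Write a singular value decomposition $\kappa=\sum_js_j\,y_j\otimes x_j$. Every Hilbert–Schmidt contraction $C$ satisfies
$$\langle\kappa-\operatorname{clip}\kappa,\ C-\operatorname{clip}\kappa\rangle=\sum_j(s_j-1)_+\big(\langle y_j,Cx_j\rangle-1\big)\le0.$$
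Thus clipping is the projection onto a convex set and is $1$-Lipschitz. By density, it suffices to treat a finite sum $\kappa=\sum_jy_j\otimes\hat e_j^\flat$ with sampled polynomials $y_j$. On a layer where the $y_j$ have Gram matrix $G$,
$$\operatorname{clip}\kappa=\kappa\,\chi(\kappa^*\kappa)=\sum_{j,k}\chi(G)_{jk}\,y_j\otimes\hat e_k^\flat,\qquad\chi(s)=\max(1,s)^{-1/2}.$$
The entry $G_{jk}$ has mean $\mathbb E[y_jy_k\mid\tau=\ell/L]$, which is polynomial in depth, and variance $O(1/N_\sharp)$ uniformly in $\ell$. Viewed as a hidden vector, it therefore converges. Lemma 1 now applies to $(y,G)\mapsto\chi(G)y$. At the endpoints, the $y_j$ are fixed vectors and $G$ is constant. $\square$

### B.6 Induction over training steps

Assume that $R_s$ converges for all $s<t$ in all four groups. Then $X_t$ converges, by linearity for SGD, Lemma 5 for Muon, and Lemma 1 for Adam. Hence $U_t$, $V_t$, $h^\flat(0)$, and $g_q^\flat(1)$ converge, and so does $T$ by Lemma 3.

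Apply Lemma 4 to (9), first with $F(y)=\beta_0\phi(y)$ and then with $F(y)=\beta_0\phi'(h^\sharp)y$. Both maps preserve convergence by Lemma 1. The condition on kinks is used only for the second map, after the limit of $h^\sharp$ has been constructed. Thus $h^\sharp$ and $g_q^\sharp$ converge. Equations (8) and (7) then give convergence of $h^\flat(\tau)$, $g_q^\flat(\tau)$, $f$, and $\Delta$, and so of the endpoint kernels $R_t$.

It remains to treat $R_t^\uparrow$ and $R_t^\downarrow$. For a convergent hidden vector $y$, (8) shows that the kernel $y_ah_i^\flat(\tau_a)$ lies within
$$\beta_0[\![y]\!]\,[\![V]\!]_{\rm op}\,\omega_m(\phi(h^\sharp))$$
of the convergent kernel $\sum_{I\in\mathcal D_m}P_Iy\otimes h^\flat(\inf I)$. It therefore converges, and the same bound in the limiting space identifies its limit as $y(\tau)\otimes h^\flat(\tau)$. For $y_ag_{q,i}^{(\ell+1)\flat}$, use $g_q^\flat(\sup I)$ instead. This closes the induction.

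The limits satisfy (2), (3), and (7)–(9). Each was constructed from $\alpha$ and the fixed data alone, so it does not depend on the sequence of sizes. This proves part 1.

## C Self-consistent equations and residual Gaussianity

All objects are now limits, and we drop the subscript $\infty$. We write out the forward pass. The backward pass follows by reversing depth and exchanging
$$U\leftrightarrow V,\qquad X^\uparrow\leftrightarrow X^\downarrow,\qquad\big(h^\flat,h^\sharp,\phi(h^\sharp),u,u^\sharp\big)\leftrightarrow\big(g^\flat,\tilde g,g^\sharp,r,r^\sharp\big).$$

### C.1 The isometries supply the Gaussian sources

Define
$$
\begin{aligned}
u^\sharp(\tau)&=\iota_Uh^\flat(\tau),&u(\tau)&=\beta_0\sqrt\alpha\,\jmath_VP_{[0,\tau)}\phi(h^\sharp),\\
r_q^\sharp(\tau)&=\iota_Vg_q^\flat(\tau),&r_q(\tau)&=\beta_0\sqrt\alpha\,\jmath_UP_{[0,\tau)}g_q^\sharp.
\end{aligned}
$$
These families are linear in four disjoint sets of Gaussian coordinates, none containing $w$. They are therefore independent centered Gaussian families. The isometry property gives (5) and the independence of increments. Hidden variables at different depths never enter the same expectation, so only their law at each depth matters.

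A hidden variable $y$ has slices $y(\tau)$, which are functions of the $\zeta$'s. Let $\iota^\dagger$ denote the adjoint of $\iota$ on one slice, so that $\iota^*y=\int_0^1\iota^\dagger y(\tau)\,d\tau$. By Lemma 2, (8) becomes
$$
h^\flat(\sigma)=h^\flat(0)+u(\sigma)+\int_0^\sigma b(\tau)\,d\tau,\qquad
b(\tau)=\beta_0\big(\iota_V^\dagger+X^\downarrow(\tau)^*\big)\phi(h^\sharp(\tau)).\tag{14}
$$
Here $\int_0^1\|b\|<\infty$ by Cauchy–Schwarz.

Let $Z(\sigma,\tau)$ be the slice at $\tau$ of $\jmath_U^*h^\flat(\sigma)$. Since $\jmath_U^*u=0$, we have $\jmath_U^*h^\flat(\sigma)=\jmath_U^*h^\flat(0)+\int_0^\sigma\jmath_U^*b$. By Fubini's theorem and Minkowski's inequality, $Z$ has a version that is continuous in $\sigma$ for almost every $\tau$, with $\sup_\sigma\|Z(\sigma,\tau)\|$ square-integrable in $\tau$.

Equations (8)–(10) and Lemma 3 give $h^\sharp=\lim_m\sum_{I\in\mathcal D_m}P_IUh^\flat(\inf I)$. The path $h^\flat$ is continuous in $L^2$, so dominated convergence yields
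$$h^\sharp(\tau)=u^\sharp(\tau)+\sqrt\alpha\,Z(\tau,\tau)+X^\uparrow(\tau)h^\flat(\tau).\tag{15}$$
The same calculation describes a Picard step. If $\phi(y)$ replaces $\phi(h^\sharp)$ in the definitions of $u$ and $b$, then the right side of (15) is the iterate following $y$.

### C.2 The adjoints involve only earlier passes

Order the passes as they are executed: forward at step $0$, backward at step $0$, forward at step $1$, and so on.

**Lemma 6 (Causality).** *The residual fields of a pass are functions of $w$ and the residual sources up to that pass. Its hidden fields are functions of $\tau$ and the hidden sources at $\tau$ up to that pass. In a forward pass, for almost every $\tau$ and all $\sigma$,*
$$
\iota_V^\dagger\phi(h^\sharp(\tau))\in\operatorname{span}\{g_p^\flat(\tau,z')\},\qquad
Z(\sigma,\tau)\in\operatorname{span}\{g_p^\sharp(\tau,z')\},\tag{16}
$$
*where $z'$ ranges over earlier passes. The mirrored statement holds in a backward pass.*

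*Proof.* Use induction over passes. The kernels $X_t$ are functions of earlier fields. For Muon this holds because clipping preserves the ranges of a finite-rank kernel and its adjoint.

Let $\mathcal F$ be the $\sigma$-field generated by $\tau$, all $\zeta^U_j$, and the earlier $r^\sharp(\tau)$. Earlier hidden fields are $\mathcal F$-measurable. Perform one Picard step from an $\mathcal F$-measurable $y$.

If $x$ is orthogonal to the earlier $g^\flat(\tau)$, then the centered Gaussian $\iota_Vx$ is independent of $\phi(y(\tau))$. Hence $\langle\iota_V^\dagger\phi(y(\tau)),x\rangle=0$, which is the first inclusion in (16).

By (14), $h^\flat(\sigma)$ is then a function of $w$, the $\xi_j^V$, and the earlier $r$. The same independence argument places $\jmath_U^*h^\flat(\sigma)$ in the closed span of the earlier $P_Ig_p^\sharp(z')$, with $I$ ranging over intervals. Taking slices gives the second inclusion for rational $\sigma$, and continuity extends it to all $\sigma$.

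By (15), the next iterate is $\mathcal F$-measurable. Lemma 4 now shows that $h^\sharp$ is $\mathcal F$-measurable. Taking $y=h^\sharp$ proves (16), and then (14) and (15) give the stated dependence on the sources. In a backward pass, the extra factor $\phi'(h^\sharp)$ belongs to an earlier pass, so the argument is unchanged. $\square$

This also gives a test for the condition on kinks. If $h^\flat(\tau)$ lies outside the span of the earlier $h^\flat(\tau,z')$, then $u^\sharp(\tau)$ has a Gaussian component independent of the rest of (15). In that case $h^\sharp(\tau)$ has no atoms.

### C.3 The coefficients are the responses

By (16), we can write
$$
\iota_V^\dagger\phi(h^\sharp(\tau))=\sum_{p,z'}A_p^\sharp(\tau;z')\,g_p^\flat(\tau,z'),\qquad
Z(\sigma,\tau)=\beta_0\sqrt\alpha\sum_{p,z'}A_p^\flat(\sigma,\tau;z')\,g_p^\sharp(\tau,z').
$$
The second formula is needed only for $\alpha>0$. Choose the coefficients of least norm, which are measurable in $\tau$ and continuous in $\sigma$. With $A^\flat$ evaluated at $\sigma=\tau$, equations (14) and (15) are the forward half of (4).

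To verify (6), translate each $\zeta_j^V$ by $\varepsilon\langle x,e_j^\flat\rangle$. This adds $\varepsilon\langle x,g_p^\flat(\tau,z')\rangle$ to $r_p^\sharp(\tau,z')$ and leaves the other sources fixed. It also multiplies the Gaussian law by $\exp(\varepsilon\,\iota_Vx-\varepsilon^2\|x\|^2/2)$. Therefore
$$
\partial_\varepsilon\big|_0\,\mathbb E\phi(h^\sharp(\tau))=\mathbb E[\phi(h^\sharp(\tau))\,\iota_Vx]=\sum_{p,z'}A_p^\sharp(\tau;z')\,\langle x,g_p^\flat(\tau,z')\rangle.
$$
Similarly, translate each $\xi_j^U$ by $\varepsilon\langle y,e_j^\sharp\rangle$. This adds $\varepsilon v_p(\tau,z')\,d\tau$ to $dr_p(\tau,z')$, where $v_p(\tau,z')=\beta_0\sqrt\alpha\,\mathbb E[y(\tau)g_p^\sharp(\tau,z')]$. It gives
$$
\partial_\varepsilon\big|_0\,\mathbb Eh^\flat(\sigma)=\langle\jmath_U^*h^\flat(\sigma),y\rangle=\int_0^1\sum_{p,z'}A_p^\flat(\sigma,\tau;z')\,v_p(\tau,z')\,d\tau.
$$
Thus $A^\sharp$ and $A^\flat$ are the derivatives in (6). The limit leading to (15) takes the response of the state entering an interval to the increments inside it, and then shrinks the interval.

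If the sources are linearly dependent, the shifts above respect that dependence. Any other coefficients with the same derivatives along these shifts give the same sums in (4), so the system is unambiguous. The mirrored calculation gives $B^\sharp$ and $B^\flat$, which proves part 2.

### C.4 SGD and Muon preserve Gaussianity, whereas Adam need not

Let $\mathcal G$ be the closed linear span of $w$ and the $\xi$'s. Its elements are jointly Gaussian. For SGD and Muon, the range of each $X_t^*$, at a given depth or endpoint, lies in the span of earlier residual fields. By (7), (14), and (16), every residual field is then an element of $\mathcal G$ plus sums and integrals of earlier residual fields with deterministic coefficients. Induction over passes places all residual fields in $\mathcal G$, proving part 3.

For part 4, we adapt the zero-block example of Zhou and Bordelon to any $\alpha$ and $\phi$. Take a scalar input $\mathbf x=1$ and the loss $\frac12(f-y_\star)^2$ with $y_\star\ne0$. At step zero, $h=h^\flat(1)=w^{\rm in}+u(1)$ is a nondegenerate Gaussian independent of $w^{\rm out}$. Hence $f=0$ and $\Delta=y_\star$. After one step,
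$$
g^\flat(1)=w^{\rm out}+\rho\,y_\star h\times
\begin{cases}
1&\text{(SGD)},\\
1/\max(c,\|y_\star h\|)&\text{(Muon)},\\
1/(|y_\star h|+c)&\text{(Adam)},
\end{cases}
$$
where Muon's momentum factor is absorbed into $c$.

Adam adds an independent, bounded, nonconstant variable to $w^{\rm out}$. If the sum were Gaussian, dividing characteristic functions would make that variable Gaussian, which is impossible. The SGD and Muon limits also differ, since only the former has variance unbounded in $y_\star$. This completes the proof of Theoretical Result 1. $\square$

### C.5 Finite-dimensional channels

Suppose each hidden unit applies a map $\psi:\mathbb R^{S\times d_\uparrow}\to\mathbb R^{S\times d_\downarrow}$ with bounded continuous Jacobian to $S$ tokens. Use one matrix $U_b$ for each of its $d_\uparrow$ inputs and one matrix $V_c$ for each of its $d_\downarrow$ outputs. Give each matrix its own $\xi$'s and $\zeta$'s in Lemma 2.

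Equation (9) then holds with the finite operator matrix $T=(\mathcal T(U_bV_c^*))_{b,c}$ acting tokenwise, with $\psi$ in place of $\phi$ and $D\psi^{\mathsf T}$ in place of $\phi'$. Lemma 3 applies to each entry of $T$. The kernels (2) acquire a sum over tokens, and the Gram matrix in Lemma 5 also averages over the internal coordinate. The rest of Appendix B is unchanged.

In Appendix C, regard $(y_b)\mapsto\sum_b\jmath_{U_b}y_b$ as a single isometry, and likewise for $V$. The first adjoint in (16) becomes $\sum_c\iota_{V_c}^\dagger\psi_c(h^\sharp)$, so the hidden responses are traced over the internal coordinate. This gives the tensor form of the system in Zhou and Bordelon (2026), with parts 1–3 of the result intact.
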